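# Sequential Farkas multipliers and the value selected in a duality gap for semialgebraic convex systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Farkas lemmas replace a missing Lagrange multiplier by a net of multipliers, but they do not say how to find that net. We determine what the proximal method of multipliers, the Douglas–Rachford method and ADMM (when its steps exist) compute, with constant step sizes, on an arbitrary feasible semialgebraic convex program in finite dimensions. No constraint qualification, strong duality, solvability or boundedness is assumed. The objective values of the iterates always converge, possibly to $-\infty$. Their limit is independent of the starting point, can lie strictly inside the duality gap, and, when finite, is given by a minimization in one variable. The $k$-th iterate of the multiplier method is a polynomial in a root of $k$, up to $O(\log k)$. Its dual iterates are sequential Farkas multipliers for every valid bound if there is no duality gap. After a suitable redundant variable is added, this is also true in the presence of a gap.

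**Keywords:** *Sequential Farkas lemmas, duality gap, method of multipliers, Douglas–Rachford method, semialgebraic nonexpansive maps.*

## INTRODUCTION

The Farkas lemma certifies a consequence of a system of inequalities by a multiplier, and the multiplier methods of optimization are procedures for finding one. For a nonlinear convex system the multiplier may be missing. Sequential Farkas lemmas [6, 7, 10] repair this defect. In the form proved by Dinh and Mo [7] for consistent systems with closed convex data, the implication

$$x\in C,\ g(x)\in -K\ \Rightarrow\ f(x)\ge\beta$$

holds exactly when some net $(y_i)$ in the dual cone of $K$ satisfies $f(x)+\liminf_i\langle y_i,g(x)\rangle\ge\beta$ on $C$. The net comes from a closure argument. This leaves a basic question for applications. When no multiplier exists, do the usual algorithms produce sequential multipliers, and what value do they compute?

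The classical convergence theorems for the proximal method of multipliers [14] and for the Douglas–Rachford method and ADMM [9, 12] require a primal–dual solution. Without one, Pazy's theorem [13] gives the linear drift of the iterates, which may be zero. Bauschke and Moursi [2] obtain convergence of values when a minimally shifted problem has a primal–dual solution. The augmented Lagrangian method without a proximal term is treated in [1]. The work closest to ours is that of Ryu, Liu and Yin [15]. Under strong duality they prove that the averages and the limit inferior of the Douglas–Rachford values give the optimal value. For problems with a duality gap, their experiments show limits strictly between the primal and dual values. Intermediate values also arise in the analysis of regularized semidefinite programs and interior-point methods in [16].

In this paper we answer the question for feasible semialgebraic programs in finite dimensions, a class containing all feasible semidefinite programs. Let $v(s)$ be the limit, as $\tau\to\infty$, of the least objective value among points of norm at most $s\tau$ that violate the constraints by at most $s/\tau$. If $v\equiv-\infty$, the computed values tend to $-\infty$. Otherwise, for the step parameter $\gamma$, they converge to

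$$v(s_\gamma),\qquad\text{where } s_\gamma \text{ minimizes } v(s)+s^2/\gamma \text{ over } s\ge 0,$$

and the computed multipliers satisfy the sequential Farkas inequality with $\beta=v(s_\gamma)+2s_\gamma^2/\gamma$ (Theorems 6 and 9). No averaging and no passage to subsequences is involved. The formula also shows how to make both numbers equal to the optimal value. This gives a sequential Farkas lemma whose multipliers are the iterates of the algorithm (Theorem 7).

We first expand the orbits of semialgebraic nonexpansive maps, following the model of Bewley and Kohlberg [3] for stochastic games. We then derive the formula from this expansion and apply it to the three methods.

## NOTATIONS AND PRELIMINARIES

All spaces are finite-dimensional and Euclidean unless another norm is mentioned. We write $\Gamma(X)$ for the set of proper, lower semicontinuous (lsc), convex functions on $X$. The symbols $\partial\varphi$, $\varphi^*$ and $\operatorname{prox}_\varphi$ denote the subdifferential, the conjugate and the proximal map. A map $T$ is *firmly nonexpansive* if

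$$\|Tz-Tz'\|^2+\|(Tz-z)-(Tz'-z')\|^2\le\|z-z'\|^2\quad\text{for all } z,z'.$$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is, and an extended real function is semialgebraic if its epigraph is. A *curve* will always mean a semialgebraic map defined on a half-line $(t_0,+\infty)$. We use the following standard facts.

**Lemma 1** [4, 8]

(i) *Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic.*

(ii) *For a real-valued semialgebraic function $h$ there is a nonzero polynomial $Q$ such that $Q(\xi,h(\xi))=0$ on the domain of $h$.*

(iii) *For large $t$, every curve has a convergent expansion $h(t)=\sum_{j\le j_0}h_jt^{j/N}$, with $j\in\mathbb Z$ and $N$ a positive integer. It can be differentiated term by term.*

The largest exponent present in (iii) is the *order* of $h$, written $\operatorname{ord}h$; it is $-\infty$ if $h$ eventually vanishes. A bounded curve has a limit, and its derivative is $O(1/t)$. A curve with $h(t)=O(t)$ satisfies

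$$h(t+1)-h(t)=h'(t)+O(1/t).\tag{1}$$

A *fractional polynomial* is a finite sum of terms $t^\theta w$, with $w$ a vector and $\theta\in(0,1]$ rational.

Let $F\in\Gamma(X\times Y)$ be semialgebraic and *feasible*, meaning that $F(\bar x,0)<+\infty$ for some $\bar x$. Its primal and dual values are

$$p^\star=\inf_xF(x,0),\qquad d^\star=\sup_y\inf_{x,u}\{F(x,u)+\langle y,u\rangle\}.$$

For $R,\delta,s>0$ put

$$\pi(R,\delta)=\inf\{F(x,u):\|x\|\le R,\ \|u\|\le\delta\},\qquad v(s)=\lim_{\tau\to\infty}\pi(s\tau,s/\tau).\tag{2}$$

We call $v$ the *gap profile* of $F$. The function $\pi$ is convex, semialgebraic, nonincreasing in each variable, and finite for $R\ge\|\bar x\|$. Hence the limit exists in the extended reals, and $v$ is convex and nonincreasing. The definitions give

$$d^\star\le v(s)\le p^\star<+\infty .$$

By convexity, either $v\equiv-\infty$, or $v$ is finite and extends continuously to $[0,\infty)$.

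Let $\gamma>0$. If $v\equiv-\infty$, set $\beta^-_\gamma=-\infty$. If $v$ is finite, set

$$s_\gamma=\operatorname*{argmin}_{s\ge0}\Big\{v(s)+\frac{s^2}{\gamma}\Big\},\qquad \beta_\gamma^-=v(s_\gamma),\qquad \beta_\gamma^+=v(s_\gamma)+\frac{2s_\gamma^2}{\gamma}.\tag{3}$$

Since $-2s_\gamma/\gamma$ is a subgradient of $v$ at $s_\gamma$, we have $\beta^+_\gamma\le v(0)$. Thus $d^\star\le\beta_\gamma^-\le\beta_\gamma^+\le p^\star$.

Two vectors $\zeta=(x,y)$ and $\omega=(e,u)$ of $X\times Y$ form a *subgradient pair* if $-(e,y)\in\partial F(x,u)$. The *primal* and *dual values* of the pair are

$$P=F(x,u),\qquad D=P+\langle e,x\rangle+\langle y,u\rangle=P+\langle\omega,\zeta\rangle .$$

The subgradient inequality then reads

$$F(\tilde x,\tilde u)+\langle e,\tilde x\rangle+\langle y,\tilde u\rangle\ge D\quad\text{for all }(\tilde x,\tilde u).\tag{4}$$

By monotonicity of $\partial F$, any two subgradient pairs satisfy

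$$\langle\omega-\tilde\omega,\zeta-\tilde\zeta\rangle\le0.\tag{5}$$

## ORBITS OF SEMIALGEBRAIC NONEXPANSIVE MAPS

In this section we construct a curve that takes the place of the missing fixed point of an iteration.

**Theorem 2 [Expansion of orbits]** *Let $T:\mathbb R^n\to\mathbb R^n$ be semialgebraic and nonexpansive for some norm. Then there is a curve $q(t)=O(t)$ such that*

$$Tq(t)-q(t)=q'(t)+O(1/t).\tag{6}$$

*Every orbit $z_{k+1}=Tz_k$ satisfies*

$$z_k=q(k)+O(\log k)=p(k)+O(\log k),\tag{7}$$

*where $p$ is the fractional polynomial formed by the terms of $q$ with positive exponent. If $T$ is firmly nonexpansive and $\alpha=\max\{0,\operatorname{ord}q\}$, then also*

$$z_{k+1}-z_k=O\big(k^{\alpha-1}+k^{-1/2}\log k\big).\tag{8}$$

*Proof.* For $t>0$ and $\xi\in\mathbb R^n$, let $J_t(\xi)$ be the fixed point of the contraction $z\mapsto(\xi+tTz)/(1+t)$. It is the unique solution $z$ of

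$$z-\xi=t(Tz-z).$$

Each $J_t$ is nonexpansive, $\|J_t(0)\|\le t\|T0\|$, and $(t,\xi)\mapsto J_t(\xi)$ is semialgebraic. For a fractional polynomial $p$ define

$$E_p(t)=J_t\big(p(t)-tp'(t)\big)-p(t).$$

Lemma 3 below provides a $p$ for which $E_p$ is bounded. Put $q=p+E_p$. Then $t(Tq-q)=E_p+tp'$ and $E_p'=O(1/t)$, which proves (6).

By (1) and (6), $Tq(k)=q(k+1)+O(1/k)$. Hence $\varepsilon_k=z_k-q(k)$ satisfies

$$\|\varepsilon_{k+1}\|\le\|Tz_k-Tq(k)\|+O(1/k)\le\|\varepsilon_k\|+O(1/k).$$

Summation gives (7).

Now let $T$ be firmly nonexpansive. Put $r_k=z_{k+1}-z_k$ and $\rho_k=Tq(k)-q(k)=O(k^{\alpha-1})$. Squaring the first inequality of the last display gives

$$\|\varepsilon_{k+1}\|^2+\|r_k-\rho_k\|^2\le\|\varepsilon_k\|^2+O(k^{-1}\log k).$$

The sum of $\|r_k-\rho_k\|^2$ over $m/2\le k\le m$ is therefore $O(\log^2m)$. For some $k$ in this range we get $\|r_k\|=O(m^{\alpha-1}+m^{-1/2}\log m)$. Since $\|r_m\|\le\|r_k\|$ by nonexpansiveness, (8) follows. ∎

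**Lemma 3** *In the setting of the preceding proof, $E_p(t)$ is bounded as $t\to\infty$ for some fractional polynomial $p$.*

*Proof.* • *Successive corrections.* Start from $p_0=0$, for which $E_{p_0}=O(t)$. Suppose that $p_j$ has been constructed. If $E_{p_j}$ is bounded, stop. Otherwise let $\theta_j\in(0,1]$ be its order, put $\ell_j=p_j-tp_j'$, and define

$$R_{j,t}(\xi)=t^{-\theta_j}\big[J_t(\ell_j(t)+t^{\theta_j}\xi)-p_j(t)\big].$$

These maps are nonexpansive in $\xi$, and $R_{j,t}(0)$ tends to a nonzero vector. So $t\mapsto R_{j,t}(\xi)$ is a bounded curve for each $\xi$, and has a limit $R_j(\xi)$. The map $R_j$ is nonexpansive and

$$R_j(0)\ne0.\tag{9}$$

By the contraction principle there is $w_j$ with

$$R_j\big((1-\theta_j)w_j\big)=w_j.\tag{10}$$

Set $p_{j+1}=p_j+t^{\theta_j}w_j$. Then

$$t^{-\theta_j}E_{p_{j+1}}(t)=R_{j,t}\big((1-\theta_j)w_j\big)-w_j\to0,$$

so $E_{p_{j+1}}$ has order less than $\theta_j$.

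Assume that the construction never stops. Let $\Lambda_j\subset\mathbb Q$ be the additive group generated by $1,\theta_0,\dots,\theta_{j-1}$. Each $\Lambda_j$ meets $(0,1]$ in a finite set, and the $\theta_j$ are distinct. Hence $\theta_j\notin\Lambda_j$ for infinitely many $j$. We show that this is impossible.

• *Leading polynomials.* Fix a coordinate $i$, indicated by a superscript. By Lemma 1 there is a nonzero polynomial $Q$ with $Q(t,\xi,J_t(\xi)^i)=0$ for all $t>0$ and $\xi$. In $\mathbb R^{n+1}$ put

$$Z_j(t)=\big(\ell_j(t),p_j(t)^i\big),\qquad V_j=\big((1-\theta_j)w_j,\,w_j^i\big),$$

so that $Z_{j+1}=Z_j+t^{\theta_j}V_j$. The expression $Q(t,Z_j(t)+t^{\theta_j}W)$ is a nonzero finite sum of powers of $t$ multiplied by polynomials in $W\in\mathbb R^{n+1}$. Let $t^{m_j}H_j(W)$, with $H_j\neq0$, be its term of highest order in $t$. We need three properties of $H_j$.

(a) *For all $\xi$, $H_j(\xi,R_j(\xi)^i)=0$.* To see this, substitute $W=(\xi,R_{j,t}(\xi)^i)$, divide by $t^{m_j}$, and let $t\to\infty$.

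(b) *If $\theta_j\notin\Lambda_j$, then $H_j$ does not contain monomials of two consecutive total degrees.* Indeed, the powers of $t$ that multiply a monomial of degree $l$ have exponents in $l\theta_j+\Lambda_j$. The number $m_j$ cannot lie in two consecutive cosets of this form.

(c) *If $\nu_j$ is the order of vanishing of $H_j$ at $V_j$, then $\deg H_{j+1}\le\nu_j\le\deg H_j$.* For the first inequality, put $\kappa=\theta_j-\theta_{j+1}>0$ and write

$$Q(t,Z_{j+1}+t^{\theta_{j+1}}W)=Q\big(t,Z_j+t^{\theta_j}(V_j+t^{-\kappa}W)\big).$$

The homogeneous part of degree $l$ in $W$ is $t^{m_j-l\kappa}(H_j^{[l]}(W)+o(1))$, where $H_j^{[l]}$ is the part of degree $l$ of $H_j(V_j+W)$. Since $H_j^{[\nu_j]}\ne0$, no part of degree $l>\nu_j$ contributes to $H_{j+1}$. The second inequality holds for every nonzero polynomial.

• *Termination.* By (c), the degrees of the $H_j$ are eventually constant, and then $\nu_j=\deg H_j$. Choose $j$ with $\theta_j\notin\Lambda_j$, so large that this equality holds for each of the $n$ coordinates.

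For a fixed coordinate we then have $H_j(W)=G(W-V_j)$, with $G$ homogeneous of degree $\nu_j$. Here $\nu_j\ge 1$ by (a). The part of $H_j$ of degree $\nu_j-1$ is minus the derivative of $G$ along $V_j$, and it vanishes by (b). So $H_j$ is invariant under translations along $V_j$. Together with (a), this gives

$$H_j\Big(\xi,\ R_j\big(\xi+s(1-\theta_j)w_j\big)^i-sw_j^i\Big)=0\quad\text{for all }\xi\in\mathbb R^n,\ s\in\mathbb R.$$

For $\xi$ in a dense set, the polynomial $H_j(\xi,\cdot)$ is nonzero and has finitely many roots. Its argument above is continuous in $s$, hence constant in $s$. Compare $s=0$ with $s=1$ and let $\xi\to0$. By (10),

$$R_j(0)^i=R_j\big((1-\theta_j)w_j\big)^i-w_j^i=0.$$

This holds for every $i$ and contradicts (9). ∎

**Remark 4** *For the Shapley operator of a finite stochastic game, (7) is the theorem of Bewley and Kohlberg [3]. The idea of constructing an approximate orbit in fractional powers is theirs. Piecewise affine maps are treated in [11], and the convergence of $z_k/k$ for definable maps in [5]. We have given a full proof because we need the expansion for arbitrary semialgebraic nonexpansive maps. The logarithm in (7) cannot be removed: for $Tz=z+1+1/\max\{z,1\}$ and $z_0=1$, the difference $z_k-k$ has exact order $\log k$.*

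## THE VALUE SELECTED IN A DUALITY GAP

In this section we pass from the expansion of an orbit to the limit of its objective values. The main difficulty is that the product of multiplier and residual need not tend to zero. When $\alpha=1/2$, estimates (7) and (8) do not even show that this product is bounded. We determine its limit by comparing the $k$-th iterate with points of the curve at times proportional to $k$.

**Theorem 5 [Selection principle]** *Let $F\in\Gamma(X\times Y)$ be semialgebraic and feasible. Let $(\zeta(t),\omega(t))$ be a curve of subgradient pairs with*

$$\zeta(t)=O(t),\qquad\omega(t)=\zeta'(t)+O(1/t),\tag{11}$$

*and put $\alpha=\max\{0,\operatorname{ord}\zeta\}$. Let $\zeta_k=(x_k,y_k)$ and $\omega_k=(e_k,u_k)$ form subgradient pairs, with values $P_k,D_k$, such that*

$$\zeta_k=\zeta(k)+O(\log k),\qquad\omega_k=O\big(k^{\alpha-1}+k^{-1/2}\log k\big).\tag{12}$$

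*Then $P_k\to\beta_1^-$. The profile $v$ is finite if and only if $\alpha\le1/2$, and in that case*

$$D_k\to\beta_1^+,\qquad \|x_k\|^2/k\to2s_1^2,\qquad\|y_k\|^2/k\to2s_1^2 .$$

*Proof.* Write $\zeta(t)=(x(t),y(t))$ and $\omega(t)=(e(t),u(t))$. Let $P(t),D(t)$ be the values of this pair. They are semialgebraic functions of $t$.

• *The case $\alpha\le1/2$.* Put $\tau=\sqrt{2t}$. By Lemma 1 and (11), there are vectors $\xi\in X$ and $\eta\in Y$, possibly zero, and $\epsilon\in(0,1)$ such that

$$\zeta(t)=\tau(\xi,\eta)+O(\tau^{1-\epsilon}),\qquad\omega(t)=\tau^{-1}(\xi,\eta)+O(\tau^{-1-\epsilon}).\tag{13}$$

*Step 1: the values along the curve.* Fix $\kappa>0$. Apply (4) to the pair at time $t$ and the point $(x(\kappa^2t),u(\kappa^2t))$. This gives

$$P(\kappa^2t)+\kappa\|\xi\|^2+\kappa^{-1}\|\eta\|^2\ge P(t)+\|\xi\|^2+\|\eta\|^2+o(1).\tag{14}$$

The choices $\kappa=2$ and $\kappa=1/2$ show that $P(4t)-P(t)$ is bounded. So $P$ cannot have positive order, and it has a finite limit $\bar P$.

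Now (14) says that $\kappa\|\xi\|^2+\kappa^{-1}\|\eta\|^2$ is least at $\kappa=1$. Hence $\|\xi\|=\|\eta\|$. Call this number $\sigma$. Then $D(t)\to\bar P+2\sigma^2$.

*Step 2: identification of the limit.* If $s>\sigma$, then $\|x(t)\|\le s\tau$ and $\|u(t)\|\le s/\tau$ for large $t$. Therefore $v(s)\le\bar P$. On the other hand, for every $s>0$, (4) yields

$$\pi(s\tau,s/\tau)\ge D(t)-s\tau\|e(t)\|-\frac s\tau\|y(t)\|\ \longrightarrow\ \bar P+2\sigma^2-2\sigma s .$$

So $v$ is finite, and $v(\sigma)=\bar P$ by continuity. Moreover,

$$v(s)+s^2\ge\bar P+\sigma^2+(s-\sigma)^2\quad\text{for all } s\ge0.$$

It follows that $s_1=\sigma$, $\beta_1^-=\bar P$ and $\beta_1^+=\bar P+2\sigma^2$. The limits of $\|x_k\|^2/k$ and $\|y_k\|^2/k$ now follow from (12) and (13).

*Step 3: the values along the sequence.* Put $\tau_k=\sqrt{2k}$ and

$$A_k=\tau_k\langle e_k,\xi\rangle,\qquad B_k=\tau_k\langle u_k,\eta\rangle .$$

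We have $\zeta_k=\tau_k(\xi,\eta)+O(\tau_k^{1-\epsilon})$ and $\omega_k=O(\tau_k^{-1}\log k)$. The product of $\omega_k$ with any term of size $O(\tau_k^{1-\epsilon})$ tends to zero. In particular,

$$D_k=P_k+A_k+B_k+o(1).$$

Fix $\kappa>0$. Apply (4) to the $k$-th pair and the point of the curve at time $\kappa^2k$, and then with the roles reversed. We obtain

$$\bar P+\kappa A_k+\sigma^2/\kappa\ge P_k+A_k+B_k+o(1),\tag{15}$$

$$P_k+\sigma^2/\kappa+\kappa B_k\ge\bar P+2\sigma^2+o(1).\tag{16}$$

For $\kappa=1$ these inequalities give $P_k+B_k\to\bar P+\sigma^2$. Substituting this limit into (15) and (16), we find

$$(\kappa-1)(A_k-\sigma^2/\kappa)\ge o(1),\qquad(\kappa-1)(B_k-\sigma^2/\kappa)\ge o(1).$$

Let $k\to\infty$, and then let $\kappa$ tend to $1$ from each side. This shows that $A_k\to\sigma^2$ and $B_k\to\sigma^2$. Hence $P_k\to\bar P$ and $D_k\to\bar P+2\sigma^2$.

• *The case $\alpha>1/2$.* There is $w\ne0$ with

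$$\zeta(t)=t^\alpha(w+o(1)),\qquad\omega(t)=\alpha t^{\alpha-1}(w+o(1)).$$

Also $\omega_k=O(k^{\alpha-1})$. Since $\alpha\le1$, applying (4) at $(\bar x,0)$ shows that $D(t)$ and $D_k$ are bounded above. Thus

$$P(t)\le O(1)-(\alpha\|w\|^2+o(1))\,t^{2\alpha-1},\qquad P_k\le O(1)-\langle\omega_k,\zeta_k\rangle .$$

Given $s>0$, choose $c>0$ with $c\|w\|<s$, and put $\vartheta=ct^{1/2-\alpha}$. For large $t$, the point

$$(1-\vartheta)(\bar x,0)+\vartheta\,(x(t),u(t))$$

is admissible in the definition of $\pi(s\sqrt t,s/\sqrt t)$. By convexity, the value of $F$ there is at most $O(1)+\vartheta P(t)$, which tends to $-\infty$. Hence $v\equiv-\infty$.

Finally, (5) gives

$$\langle\omega_k,\zeta(2k)-\zeta_k\rangle\ge\langle\omega(2k),\zeta(2k)-\zeta_k\rangle,$$

and $\zeta(2k)-\zeta_k=(2^\alpha-1)\zeta_k+o(k^\alpha)$. Therefore

$$\langle\omega_k,\zeta_k\rangle\ge\big(\alpha2^{\alpha-1}\|w\|^2+o(1)\big)k^{2\alpha-1}.$$

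So $P_k\to-\infty=\beta_1^-$. ∎

## COMPUTED SEQUENTIAL FARKAS LEMMA FOR K-CONVEX SYSTEMS

In this section we apply the selection principle to the systems of [7].

Let $K\subset Y$ be a closed convex cone, with dual cone $K^+=\{y:\langle y,u\rangle\ge0\ \text{for all } u\in K\}$. Let $C\subset X$ be closed and convex, and let $f\in\Gamma(X)$. Let $g:\operatorname{dom}g\subset X\to Y$ be $K$-convex and $K$-epi-closed, which means that

$$\operatorname{epi}_Kg=\{(x,u):x\in\operatorname{dom}g,\ u\in g(x)+K\}$$

is convex and closed. Put $\Omega=C\cap\operatorname{dom}f\cap\operatorname{dom}g$. We call these data a *feasible semialgebraic system* if $C$, $f$ and $\operatorname{epi}_Kg$ are semialgebraic and $g(\bar x)\in-K$ for some $\bar x\in\Omega$.

Define $F(x,u)=f(x)$ when $x\in C$ and $(x,u)\in\operatorname{epi}_Kg$, and $F(x,u)=+\infty$ otherwise. Then $F\in\Gamma(X\times Y)$ is semialgebraic and feasible, and

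$$p^\star=\inf\{f(x):x\in C,\ g(x)\in-K\},\qquad d^\star=\sup_{y\in K^+}\inf_{x\in\Omega}\{f(x)+\langle y,g(x)\rangle\}.$$

The proximal method of multipliers [14], with constant steps $\lambda,\mu>0$, is

$$\begin{aligned}(x_{k+1},u_{k+1})&=\operatorname*{argmin}_{x,u}\Big\{F(x,u)+\langle y_k,u\rangle+\frac\mu2\|u\|^2+\frac1{2\lambda}\|x-x_k\|^2\Big\},\\ y_{k+1}&=y_k+\mu u_{k+1}.\end{aligned}\tag{17}$$

Eliminating $u$ gives the familiar update, in which $y_{k+1}$ is the projection of $y_k+\mu g(x_{k+1})$ onto $K^+$.

**Theorem 6 [Limit law for the method of multipliers]** *Apply (17) to a feasible semialgebraic system from any starting point, and put $\gamma=\sqrt{\lambda/\mu}$. Then $y_k\in K^+$ for $k\ge1$, and the following statements hold.*

(i) *$(x_k,y_k)=p(k)+O(\log k)$ for a fractional polynomial $p$ independent of the starting point.*

(ii) *$f(x_k)\to\beta_\gamma^-$.*

(iii) *If $v$ is finite, in particular if $d^\star>-\infty$, then*

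$$f(x)+\liminf_{k\to\infty}\langle y_k,g(x)\rangle\ge\beta_\gamma^+\quad\text{for all }x\in\Omega.\tag{18}$$

*In this case $\operatorname{dist}(g(x_k),-K)=O(k^{-1/2}\log k)$, and*

$$\lim_{k\to\infty}\frac{\|x_k\|^2}{\lambda k}=\lim_{k\to\infty}\frac{\|y_k\|^2}{\mu k}=\beta_\gamma^+-\beta_\gamma^- .$$

*Proof.* The substitution $x=\sqrt\lambda\,\tilde x$, $u=\tilde u/\sqrt\mu$, $y=\sqrt\mu\,\tilde y$ makes both steps equal to $1$. By (2), it replaces $v(s)$ with $v(\sqrt\gamma\,s)$. The numbers $\beta_1^\pm$ of the new profile are the numbers $\beta_\gamma^\pm$ of the old one. So we may assume $\lambda=\mu=1$.

Let $T$ be the map $(x_k,y_k)\mapsto(x_{k+1},y_{k+1})$. It is everywhere defined and semialgebraic. The optimality condition in (17) says that $(Tz,\,Tz-z)$ is a subgradient pair for every $z$. By (5), $T$ is firmly nonexpansive. Theorem 2 gives (i) and a curve $q$. Set

$$\zeta(t)=Tq(t),\qquad\omega(t)=Tq(t)-q(t),\qquad\zeta_k=(x_k,y_k),\qquad\omega_k=\zeta_k-\zeta_{k-1}.$$

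The curve $\zeta-q$ is bounded by (6), so $\zeta'=q'+O(1/t)$. Thus (6)–(8) imply (11) and (12). Since $P_k=f(x_k)$, Theorem 5 gives (ii) and the last formula in (iii).

For $x\in\Omega$ and $h\in K$, inequality (4) reads

$$f(x)+\langle y_k,g(x)+h\rangle\ge D_k-\langle x_k-x_{k-1},x\rangle .$$

As $K$ is a cone, this forces $y_k\in K^+$. If $v$ is finite, then $\alpha\le1/2$, so $\omega_k=O(k^{-1/2}\log k)$ and $D_k\to\beta_1^+$. Taking $h=0$ proves (18). The distance estimate follows from $g(x_k)-u_k\in-K$. ∎

When there is a duality gap, $\beta^-_\gamma$ and $\beta_\gamma^+$ may be smaller than $p^\star$. The profile, however, depends on how the size of $x$ is measured. For an integer $N\ge1$, define the *$N$-lift* of the system by adding a real variable $\rho$, keeping $f$ and $g$ independent of $\rho$, and replacing $C$ with

$$\{(x,\rho):x\in C,\ \|x\|^N\le\rho\}.$$

This is again a feasible semialgebraic system. It has the same $p^\star$, the same $d^\star$ and the same space of multipliers.

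**Theorem 7 [Computed sequential Farkas lemma]** *For every feasible semialgebraic system there is an integer $N_0$ with the following property. Let $x_k,y_k$ be generated by (17) on the $N$-lift, with $N>N_0$, any constant steps and any starting point. Then $f(x_k)\to p^\star$, and for every $\beta\in\mathbb R$ the following are equivalent:*

(i) *$x\in C,\ g(x)\in-K\ \Rightarrow\ f(x)\ge\beta$.*

(ii) *$f(x)+\liminf_{k\to\infty}\langle y_k,g(x)\rangle\ge\beta$ for all $x\in\Omega$.*

(iii) *$\lim_{k\to\infty}f(x_k)\ge\beta$.*

*If $p^\star=d^\star$, the same conclusions hold without lifting.*

*Proof.* We first show that the relevant profile is identically $p^\star$. This is immediate if $p^\star=d^\star$, which includes the case $p^\star=-\infty$. Suppose that $p^\star$ is finite.

For each $R>0$, compactness of balls and lower semicontinuity of $F$ give $\pi(R,\delta)\ge p^\star-1/R$ for all small $\delta>0$. Half the supremum of these $\delta\in(0,1]$ is a positive semialgebraic function of $R$. By Lemma 1 it eventually exceeds $R^{-N_0}$ for some positive integer $N_0$. Hence

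$$\pi(R,R^{-N_0})\ge p^\star-1/R\quad\text{for large }R.$$

Let $N>N_0$, and let $\hat\pi$ be the function in (2) for the $N$-lift. Fix $s>0$ and put $R=(s\tau)^{1/N}$. For large $\tau$,

$$\hat\pi(s\tau,s/\tau)\ge\pi(R,s^2R^{-N})\ge p^\star-1/R .$$

The profile of the lift is therefore $p^\star$. Theorem 6 gives $f(x_k)\to p^\star$.

• [(i) ⇔ (iii)] Both statements say that $p^\star\ge\beta$.

• [(i) ⇒ (ii)] Here $p^\star$ is finite and $\beta^+_\gamma=p^\star\ge\beta$. Apply (18), at the point $(x,\|x\|^N)$ in the lifted case.

• [(ii) ⇒ (i)] Let $x\in C$ satisfy $g(x)\in-K$ and $f(x)<+\infty$. Then $x\in\Omega$, and $\langle y_k,g(x)\rangle\le0$ for $k\ge1$. So (ii) gives $f(x)\ge\beta$. ∎

**Remark 8** *Theorem 2 of [7] holds in locally convex spaces and asserts the existence of a net. Theorem 7 is restricted to finite-dimensional semialgebraic data. In that class it identifies the net with the output of a standard algorithm, run without knowledge of $\beta$ or $p^\star$. The integer $N_0$ depends on the system, and we give no explicit bound for it. The reduction of sublinear-convex systems to cone-convex systems used in [7] preserves semialgebraicity, so Theorem 7 also applies after that reduction.*

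## LIMIT LAWS FOR SPLITTING METHODS

In this section we obtain the same formula for the Douglas–Rachford method and ADMM.

For $\varphi,\psi\in\Gamma(X)$ and $\gamma>0$, the Douglas–Rachford method is

$$a_k=\operatorname{prox}_{\gamma\varphi}(z_k),\qquad c_k=\operatorname{prox}_{\gamma\psi}(2a_k-z_k),\qquad z_{k+1}=z_k+c_k-a_k.\tag{19}$$

Put $b_k=z_k-a_k$ and $d_k=2a_k-z_k-c_k$.

**Theorem 9 [Limit law for the Douglas–Rachford method]** *Let $\varphi,\psi\in\Gamma(X)$ be semialgebraic, with $\operatorname{dom}\varphi\cap\operatorname{dom}\psi\ne\emptyset$. Let $v$ be the gap profile of $F(x,u)=\varphi(x)+\psi(x+u)$. Then, for every $z_0$ and $\gamma>0$,*

$$\lim_{k\to\infty}[\varphi(a_k)+\psi(c_k)]=\lim_{k\to\infty}[\varphi(a_{k+1})+\psi(c_k)]=\beta_\gamma^- .$$

*If $v$ is finite, then $c_k-a_k=O(k^{-1/2}\log k)$ and*

$$-\varphi^*(b_k/\gamma)-\psi^*(d_k/\gamma)\to\beta_\gamma^+ .$$

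*In particular, $p^\star=d^\star$ implies $\varphi(a_k)+\psi(c_k)\to p^\star$.*

*Proof.* Multiplying $\varphi$ and $\psi$ by $\gamma$ multiplies $v$ by $\gamma$, so we may assume $\gamma=1$. Write $a(z),b(z),c(z),d(z)$ for the four vectors computed from $z$, and $Tz$ for the next iterate. These maps are semialgebraic. The maps $a$ and $b$ are nonexpansive, and $T$ is firmly nonexpansive [9, 12].

For any $z,\hat z$ we have $b(\hat z)\in\partial\varphi(a(\hat z))$ and $d(z)\in\partial\psi(c(z))$. Since $Tz=b(z)+c(z)=a(z)-d(z)$, we obtain a subgradient pair for $F$ by setting

$$\begin{aligned}x&=a(\hat z),& e&=-b(\hat z)-d(z)=a(\hat z)-a(z)+Tz-\hat z,\\ y&=-d(z)=b(z)+Tz-z,\quad& u&=c(z)-a(\hat z)=b(\hat z)-b(z)+Tz-\hat z.\end{aligned}\tag{20}$$

Its values are $P=\varphi(a(\hat z))+\psi(c(z))$ and $D=-\varphi^*(b(\hat z))-\psi^*(d(z))$.

Let $q$ be given by Theorem 2, and take $z=q(t)$, $\hat z=q(t+1)$ in (20). Then $Tz-\hat z=O(1/t)$. The curve $\zeta=(x,y)$ differs from $(a\circ q,\,b\circ q)$ by a bounded curve. So (1), applied to $a\circ q$ and $b\circ q$, proves (11). Since $q=a\circ q+b\circ q$ and $a,b$ are nonexpansive, $q$ and $\zeta$ determine the same $\alpha$.

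Next take $z=z_k$ in (20), with either $\hat z=z_k$ or $\hat z=z_{k+1}$. In both cases (7) and (8) give (12). Theorem 5 proves the assertions about values, and (8) gives the estimate for $c_k-a_k$. ∎

Now consider minimizing $f_1(x)+f_2(w)$ subject to $Ax+Bw=r$, where $A$ and $B$ are linear. With

$$L(x,w,y)=f_1(x)+f_2(w)+\langle y,Ax+Bw-r\rangle+\frac1{2\gamma}\|Ax+Bw-r\|^2,$$

ADMM takes $x_{k+1}\in\operatorname{argmin}L(\cdot,w_k,y_k)$, then $w_{k+1}\in\operatorname{argmin}L(x_{k+1},\cdot,y_k)$, and then $y_{k+1}=y_k+(Ax_{k+1}+Bw_{k+1}-r)/\gamma$.

**Corollary 10 [Limit law for ADMM]** *Let $f_1,f_2$ be proper, lsc, convex and semialgebraic. Assume that the problem is feasible and that the ADMM iterates exist. Then $f_1(x_k)+f_2(w_k)\to\beta_\gamma^-$, where the profile is formed as in (2) from*

$$\pi_0(R,\delta)=\inf\{f_1(x)+f_2(w):\|r-Bw\|\le R,\ \|Ax+Bw-r\|\le\delta\}.$$

*If there is no Lagrangian duality gap, this limit is the optimal value.*

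*Proof.* We use the known primal equivalence with (19); see [17]. By scaling, assume $\gamma=1$. Define

$$\varphi_0(a)=\inf\{f_2(w):r-Bw=a\},\qquad\psi_0(c)=\inf\{f_1(x):Ax=c\}.$$

For $k\ge1$ put $a_k=r-Bw_k$, $b_k=y_k$, $c_k=Ax_{k+1}$ and $d_k=a_k-b_k-c_k$. The optimality conditions of the two steps are $-B^{\top}b_k\in\partial f_2(w_k)$ and $A^{\top}d_k\in\partial f_1(x_{k+1})$. They imply

$$\varphi_0(a_k)=f_2(w_k),\quad b_k\in\partial\varphi_0(a_k),\qquad\psi_0(c_k)=f_1(x_{k+1}),\quad d_k\in\partial\psi_0(c_k).$$

The lsc hulls $\varphi,\psi$ of $\varphi_0,\psi_0$ are therefore proper, and they satisfy the same four relations. They are also convex and semialgebraic. Since $a_{k+1}+b_{k+1}=b_k+c_k$, the sequence $z_k=a_k+b_k$ obeys (19). Theorem 9 gives the limit of

$$f_1(x_{k+1})+f_2(w_{k+1})=\psi(c_k)+\varphi(a_{k+1}).$$

It remains to compare the profiles. Let $\pi$ be the function in (2) for $F(x,u)=\varphi(x)+\psi(x+u)$. For $0<s'<s$, the definition of the lsc hull gives

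$$\pi(s\tau,s/\tau)\le\pi_0(s\tau,s/\tau)\le\pi(s'\tau,s'/\tau).$$

Letting $\tau\to\infty$ and then $s'\uparrow s$ shows that the two profiles coincide. By the definition of $\pi_0$, this profile lies between the Lagrangian dual value and the optimal value. ∎

**Example 11** On the symmetric $3\times3$ matrices with the Frobenius norm, consider the well-known program

$$\text{minimize } Z_{22}\quad\text{subject to}\quad Z_{33}=0,\quad Z_{22}+2Z_{13}=1,\quad Z\succeq0,$$

for which $p^\star=1$ and $d^\star=0$. Let $\varphi$ be the indicator function of the semidefinite cone. Let $\psi(Z)=Z_{22}$ on the affine constraint set, and $\psi(Z)=+\infty$ elsewhere.

Suppose that $Z\succeq0$, $\|Z\|\le s\tau$, $\|U\|\le s/\tau$ and $Z+U\in\operatorname{dom}\psi$. Then $Z_{33}\le s/\tau$, so $Z_{13}^2\le Z_{11}Z_{33}\le s^2$. Together with $Z_{22}\ge0$, this gives

$$\psi(Z+U)\ge\max\{1-2s,0\}-O(1/\tau).$$

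Conversely, let $0<\sigma<s$ and $\sigma\le1/2$. Take $Z_{11}=\sigma\tau$, $Z_{13}=Z_{31}=\sigma$, $Z_{22}=1-2\sigma$ and $Z_{33}=-U_{33}=\sigma/\tau$, with all other entries of $Z$ and $U$ zero. This choice is admissible for large $\tau$ and has value $1-2\sigma$. Hence

$$v(s)=\max\{1-2s,0\},\qquad s_\gamma=\min\{\gamma,\tfrac12\}.$$

By Theorem 9, from every starting point, the primal and dual values of (19) converge to

$$\beta_\gamma^-=\max\{1-2\gamma,\,0\}\qquad\text{and}\qquad\beta_\gamma^+=\min\Big\{1,\frac1{2\gamma}\Big\},$$

respectively. Thus every number strictly inside the gap is the limit of the objective values for exactly one step size. At $\gamma=1/2$, the primal values converge to the dual optimal value and the dual values converge to the primal optimal value.

**Remark 12** *For feasible semialgebraic problems with strong duality, Theorem 9 replaces the averages and the limit inferior in [15, Lemma 5] by a true limit. Without strong duality, it proves that the limit still exists and determines it, which accounts in this class for intermediate values of the kind observed in [15, Section 6]. Every finite, continuous, convex, nonincreasing semialgebraic function $v$ on $[0,\infty)$ occurs as a gap profile: take $F(x,u)=v(\sqrt{xu})$ for $x,u\ge0$, and $F=+\infty$ elsewhere on $\mathbb R^2$. We make no claim about values for infeasible or non-semialgebraic programs, and we do not assert that the primal iterates themselves converge.*
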